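# On the Critical Hölder Exponent of Cautious L-BFGS: When the Upper Side of the Geometric Envelope Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Sided L-BFGS stores a curvature pair only if it passes both a lower and an upper curvature test. For Lipschitz gradients, the lower test alone already ensures convergence. We ask how much smoothness must be lost before the upper test becomes necessary, and we show that the answer depends on the memory depth $m$. Suppose the upper test is replaced by a floor on the Oren–Spedicato scaling factor. Then the method is globally convergent on all objectives with $\nu$-Hölder gradient and bounded level sets if and only if $\nu>\sqrt m/(1+\sqrt m)$. For convex objectives the critical exponent is $\sqrt m/(2+\sqrt m)$, and below it the iterates can converge to a nonminimizer of a strongly convex function. With neither the upper test nor the floor, the critical exponent for general objectives is $1-m^{-1/2}+O(1/m)$. Two-Sided L-BFGS converges on all of our counterexamples.

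## 1. Introduction

A line-search quasi-Newton method minimizes $f:\mathbb R^n\to\mathbb R$ through steps $s_k=x_{k+1}-x_k=-\alpha_kH_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k\succ0$. We allow any $\alpha_k>0$ that satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|,\tag{1}$$

with $0<c_1<c_2<1$. We write $y_k=g_{k+1}-g_k$.

### 1.1 Limited-Memory BFGS and the Geometric Envelope

The BFGS update of $H$ by a pair $(s,y)$ with $y^Ts>0$ is

$$H_+=THT^T+\frac{ss^T}{y^Ts},\qquad T=I-\frac{sy^T}{y^Ts}.\tag{2}$$

For $B=H^{-1}$ it satisfies (Nocedal and Wright, 2006)

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts},\qquad \det B_+=\frac{y^Ts}{s^TBs}\det B.\tag{3}$$

L-BFGS builds $H_k$ by applying (2) to $\gamma I$ with the last $m$ stored pairs, oldest first (Liu and Nocedal, 1989). Two-Sided L-BFGS (Li, 2026a) stores a pair only if

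$$\text{(L)}\quad \frac{y^Ts}{\|s\|^2}\ge\epsilon\qquad\text{and}\qquad\text{(U)}\quad\frac{\|y\|^2}{y^Ts}\le M,$$

where $0<\epsilon\le M$. Test (L) is a form of the cautious rule of Li and Fukushima (2001).

### 1.2 Oren–Spedicato Scaling and the Upper Side

The Oren–Spedicato (OS) factor is $\gamma=y^Ts/\|y\|^2$, computed from the newest stored pair. Accordingly, Li (2026a) interprets (U) as the floor $\gamma\ge1/M$. One could also impose that floor by keeping the pair and clipping $\gamma$, or one could omit it altogether. **When does discarding the pair make a difference to convergence?**

The convergence theorems of Li (2026a,b) assume a $\beta$-Lipschitz gradient. In that setting (L) implies (U) with $M=\beta^2/\epsilon$, so they cannot separate these variants. The closest earlier result is due to Mannel (2024). He proves convergence for merely continuous gradients using a two-sided test, and he notes that the lower test suffices for Lipschitz gradients. To our knowledge, neither convergence nor failure with (L) alone was known between these two classes.

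Known failures of BFGS-type methods concern unsafeguarded methods on smooth nonconvex functions (Dai, 2002; Mascarenhas, 2004; Diao, 2026), or nondifferentiable functions (Asl and Overton, 2021; Xie, 2026). From the smooth examples we borrow the plan of prescribing an orbit and then interpolating it. The use of determinants to limit the number of bad steps goes back to Powell (1976) and Byrd and Nocedal (1989).

**Definition 1 (Hölder Gradient).** For $0<\nu\le1$, we write $f\in C^{1,\nu}$ if on every bounded set $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ for some $L$.

### 1.3 Contributions

We call the variant that clips $\gamma$ *Floored L-BFGS*, and the variant with no upper safeguard *One-Sided L-BFGS*.

- **Convergence above a critical exponent.** In §3 and §4, we show that both variants have polynomial iteration complexity if $\nu>\sqrt m/(1+\sqrt m)$. For convex $f$, it suffices that $\nu>\sqrt m/(2+\sqrt m)$.
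- **Sharpness.** In §5, we show that both exponents are exact for Floored L-BFGS, for every $m\ge1$ and all envelope and Wolfe parameters. We also show that One-Sided L-BFGS with $m\ge2$ can fail when $\nu\le1-1/\sqrt{m+2}$.

## 2. One-Sided and Floored L-BFGS

**Algorithm 1.** Start from $x_0$ with an empty memory, $\gamma=1$ and a tolerance $\tau\ge0$. While $\|g_k\|>\tau$:

1. Take a step along $-H_kg_k$ that satisfies (1).
2. If $(s_k,y_k)$ passes the test in the table, store it, retain only the newest $m$ pairs, and reset $\gamma$.
3. Otherwise *skip* the pair, leaving the memory and $\gamma$ unchanged.

| Variant | Test | New $\gamma$ |
|---|---|---|
| Two-Sided | (L) and (U) | OS factor |
| Floored | (L) | larger of the OS factor and $1/M$ |
| One-Sided | (L) | OS factor |

A *run* is any sequence of iterates allowed by these rules.

**Remark.** Dividing $f$, $\epsilon$ and $M$ by the same positive number does not change the set of runs. We normalize $\epsilon=1$ in §3 and §4, and $M=1$ in §5.

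## 3. Upper Bound on the Condition Number without the Upper Side

Let $f\in C^{1,\nu}$, and suppose the level set $\{f\le f(x_0)\}$ is bounded. Put

$$\xi=1-\nu\quad\text{in general},\qquad \xi=\frac{1-\nu}{1+\nu}\quad\text{if $f$ is convex}.$$

Constants $C$ may depend on $f$, $x_0$, $n$ and the parameters of the method, but not on $\tau$ or the run.

In this section, subscripts count stored pairs, starting from $0$. Thus $H_j$ is built from pairs $j-m,\dots,j-1$, and it generates $s_j$. Negative indices are omitted from all sums and maxima. Define

$$\sigma_j=y_j^Ts_j,\qquad h_j=\ln\frac{\|y_j\|^2}{\sigma_j},\qquad \bar h_j=\max_{j-m\le i<j}h_i,\qquad w_j=\max\Big\{0,\ \ln\frac{\sigma_j}{s_j^TH_j^{-1}s_j}\Big\},$$

with $\bar h_0=0$. By (L) and Cauchy–Schwarz, $h_j\ge0$. In all three variants, the scaling used for $H_j$ satisfies $1\le1/\gamma\le\exp\bar h_j$. Hence (3) gives

$$\|H_j^{-1}\|\le(m+1)\exp\bar h_j.\tag{4}$$

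**Lemma 2 (One-Step Growth).** Let $0<\tau\le1$. Every stored pair satisfies

$$h_j\le\xi(\bar h_j+w_j)+A,\qquad A=C+2\ln(1/\tau).$$

*Proof.* We first show that

$$\|y_j\|^2\le C\sigma_j^{1-\xi}.\tag{5}$$

In the general case, $\|y_j\|^2\le L^2\|s_j\|^{2\nu}\le L^2\sigma_j^\nu$ by (L).

In the convex case, let the step go from $x$ to $x'$, with gradients $g$ and $g'$. For $\|v\|\le\|s_j\|$,

$$f(x)+g^T(s_j+v)\le f(x'+v)\le f(x')+g'^Tv+L\|v\|^{1+\nu}.$$

Since $f(x')-f(x)\le g'^Ts_j$, this gives $-y_j^Tv-L\|v\|^{1+\nu}\le\sigma_j$. Choose $v$ along $-y_j$ with length $(\|y_j\|/2L)^{1/\nu}\le\|s_j\|$. Then $\|y_j\|^{1+1/\nu}\le C\sigma_j$, which is (5).

Now let $B=H_j^{-1}$. The gradient $g$ at the start of the step is a negative multiple of $Bs_j$, so

$$-g^Ts_j=\|g\|\frac{s_j^TBs_j}{\|Bs_j\|}\ge\tau\Big(\frac{s_j^TBs_j}{\|B\|}\Big)^{1/2}.\tag{6}$$

By (1), $\sigma_j\ge(1-c_2)(-g^Ts_j)$. Square this, and use (4), (6) and $s_j^TBs_j\ge\sigma_j\exp(-w_j)$. We obtain $1/\sigma_j\le C\tau^{-2}\exp(\bar h_j+w_j)$. Together with (5), this proves the claim. ∎

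A single $w_j$ can be of order $m\bar h_j$. The next lemma shows that this cannot happen at every stored step.

**Lemma 3 (Determinant Budget).** Suppose $k$ pairs have been stored. For every integer $i\le k$,

$$\sum_{j=i}^{k-1}w_j\le\sum_{j=i-m}^{k-1}(h_j+n).\tag{7}$$

Moreover, the spectral condition number satisfies $\kappa(H_k)\le C\exp((m+1)\bar h_k)$.

*Proof.* Let $a=\max\{0,i-m\}$. With $T_j$ as in (2), define

$$G_a=I,\qquad G_{j+1}=T_jG_jT_j^T+I.$$

Every $G_j$ dominates $I$, while $\gamma\le1$ and $s_js_j^T/\sigma_j\preceq I$. Comparing this recursion with (2) gives $H_j\preceq G_j$ for $j\ge\max\{i,0\}$. Put $q_j=s_j^TG_j^{-1}s_j/\sigma_j$. Then $q_j\le1$ for all $j\ge a$, and $w_j\le-\ln q_j$ for $j\ge\max\{i,0\}$.

The matrix $X=T_jG_jT_j^T$ annihilates $y_j$. For $v\perp y_j$ we have $v^TXv\ge\|T_j^Tv\|^2\ge\|v\|^2$, so its other $n-1$ eigenvalues are at least $1$. Let $\Pi$ be their product. Computing $\det(X+s_js_j^T/\sigma_j)$ directly, and again by (3), gives

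$$\Pi\exp(-h_j)=q_j\det G_j.$$

Since $\det G_{j+1}\le2^{n-1}\Pi$, summing logarithms yields

$$0\le\ln\det G_k\le\sum_{j=a}^{k-1}(h_j+n+\ln q_j).$$

This proves (7). Taking $i=k$ gives $\|H_k\|\le\det G_k\le\exp(m\bar h_k+mn)$. The bound on $\kappa(H_k)$ now follows from (4). ∎

**Theorem 4 (The Upper Side Enforces Itself).** Suppose $\xi<1/(1+\sqrt m)$. There is $Q_0=Q_0(m,\xi)$ such that, in every run with $0<\tau\le1$,

$$\frac{\|y_j\|^2}{y_j^Ts_j}\le C\tau^{-Q_0}\qquad\text{and}\qquad\kappa(H_j)\le C\tau^{-(m+1)Q_0}\qquad\text{for all }j.$$

*Proof.* Put $a_j=\xi w_j+A$, so that $h_j\le\xi\bar h_j+a_j$. We claim that

$$\bar h_j\le\sum_{r=1}^{j}\xi^{\lceil r/m\rceil-1}a_{j-r},\tag{8}$$

where $0^0=1$. This is clear for $j=0$. For $j\ge1$, we have $\bar h_j=h_{j-p}\le a_{j-p}+\xi\bar h_{j-p}$ for some $1\le p\le m$. The claim follows by induction, because $\lceil(r+p)/m\rceil-1\le\lceil r/m\rceil$.

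Fix $k$. For $\zeta<1$ close to $1$, write

$$\langle h\rangle=\sum_{j=0}^{k-1}\zeta^{k-j}h_j,\qquad S=\sum_{r\ge1}\xi^{\lceil r/m\rceil-1}\zeta^{-r},$$

and use the same brackets for other sequences. By (8), $\langle\bar h\rangle\le S\langle a\rangle$, so $\langle h\rangle\le(1+\xi S)\langle a\rangle$.

Next, multiply (7) by $(1-\zeta)\zeta^{k-i}$ and sum over all integers $i<k$. This gives $\langle w\rangle\le\zeta^{-m}\langle h+n\rangle$. Therefore

$$\langle h\rangle\le\xi\zeta^{-m}(1+\xi S)\,\langle h\rangle+\frac{1+\xi S}{1-\zeta}\,(A+n\zeta^{-m}).$$

As $\zeta\uparrow1$, the coefficient of $\langle h\rangle$ on the right tends to

$$\xi+\frac{m\xi^2}{1-\xi}.\tag{9}$$

This is less than $1$ exactly when $m\xi^2<(1-\xi)^2$, which is our hypothesis. Fix $\zeta=\zeta(m,\xi)$ so that the coefficient is less than $1$. Then

$$h_{k-1}\le\langle h\rangle/\zeta\le C+Q_0\ln(1/\tau).$$

Since $k$ was arbitrary, Lemma 3 completes the proof. ∎

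**Remark.** Bounding each $w_j$ separately by the worst-case norm of $H_j$ would require $\xi$ to be of order $1/m$. The budget (7) improves this to $1/\sqrt m$.

We do not use the trace–determinant inequality of Li (2026a, Lemma 5). As printed, it fails for $H=I$, $s=(1,0)^T$ and $y=(1,1)^T$, where it reads $3\le2$.

## 4. Convergence Analysis

**Theorem 5 (Global Convergence).** Let $f\in C^{1,\nu}$ have a bounded initial level set. Suppose that

$$\nu>\frac{\sqrt m}{1+\sqrt m},\qquad\text{or that $f$ is convex and}\quad\nu>\frac{\sqrt m}{2+\sqrt m}.$$

Then every run of Floored or One-Sided L-BFGS with $0<\tau\le1$ stops within $C\tau^{-Q}$ iterations, where $Q=Q(m,\nu)$. In particular, every infinite run with $\tau=0$ has $\liminf_k\|g_k\|=0$.

*Proof.* Either hypothesis says that $\xi<1/(1+\sqrt m)$. Let $\bar\kappa$ be the bound on the condition number in Theorem 4. The computation (6) applies to every step, whether stored or skipped, and gives

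$$-g_k^Ts_k\ge\tau\bar\kappa^{-1/2}\|s_k\|.$$

The second condition in (1) then gives $L\|s_k\|^\nu\ge(1-c_2)\tau\bar\kappa^{-1/2}$. By the first condition, each step lowers $f$ by at least a constant times $(\tau\bar\kappa^{-1/2})^{1+1/\nu}$. Since $f$ is bounded below, the result follows. ∎

**Remark.** For Two-Sided L-BFGS, Lemma 3 bounds $\kappa(H_k)$ with no smoothness assumption. The same proof then gives $O(\tau^{-1-1/\nu})$ iterations for every $\nu>0$ and every $m$, consistent with the convergence theory of Mannel (2024).

## 5. Counterexamples

**Theorem 6 (Failure without the Upper Side).** Fix $m\ge1$, $0<\epsilon\le M$ and $0<c_1<c_2<1$. In each case below, there are a function $f\in C^{1,\nu}(\mathbb R^n)$ with bounded level sets and an infinite run with $\tau=0$ that converges to a point where $\nabla f\ne0$.

- **(a)** Floored L-BFGS, with $\nu\le\sqrt m/(1+\sqrt m)$ and $n=2m+1$.
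- **(b)** One-Sided L-BFGS, with $m\ge2$, $\nu\le1-1/\sqrt{m+2}$ and $n=2m+1$.
- **(c)** Floored L-BFGS, with $\nu<\sqrt m/(2+\sqrt m)$, some $n=n(m,\nu)$, and $f$ strongly convex.

We prescribe the steps and gradients, and then interpolate them. The function values are defined by

$$f_{k+1}=f_k+\vartheta g_k^Ts_k,\qquad\vartheta=(1+c_1)/2,\tag{10}$$

so the first condition in (1) always holds.

Recall that now $\epsilon\le M=1$. Every pair that we intend to store will have $y^Ts=\|s\|^2$. Such a pair passes (L), and it leaves Floored L-BFGS with $\gamma=1$.

### 5.1 The Basic Cycle

The run consists of cycles $c=0,1,2,\dots$. Each cycle has a large parameter $\Lambda=\Lambda_c$ and an orthonormal *frame* $e,u_0,\dots,u_{m-1}$. A prime denotes the next cycle.

We always take $2\Lambda\le\Lambda'\le\Lambda^{5/4}$. We also use a second parameter $\lambda\le\Lambda^{1/2}$, which is a fixed positive power of $\Lambda$. Asymptotic notation refers to $\Lambda\to\infty$, uniformly over cycles. The value $\Lambda_0$ is chosen last, and sufficiently large.

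Let $\bar m=m-1$ for Floored L-BFGS and $\bar m=m-2$ for One-Sided L-BFGS. Define

$$r_j=\Lambda e+u_0-\sum_{i=j}^{m-1}u_i\quad(1\le j\le m),\qquad v_j=\sum_{i=0}^j(-\lambda)^iu_i\quad(0\le j\le\bar m),$$

$$z_0=r_1,\qquad z_j=u_j+\lambda u_{j-1}\quad(1\le j\le\bar m).$$

In the One-Sided case, also put $z_{m-1}=u_{m-1}$.

For $j=0,\dots,m-1$, the cycle takes *stored step $j$*, whose pair is $(t_ju_j,t_jz_j)$, and then *skipped step $j$*. The scalars $t_j\ne0$ are specified below. They do not affect the matrices.

The vectors $e'$ and $u_0'$ will lie in the span of $e,u_0,\dots,u_{\bar m}$. We choose $u_1',\dots,u_{m-1}'$ orthogonal to the current frame, except that $u_1'=u_{m-1}$ in the One-Sided case.

**The matrices.** At *stage $j$*, for $1\le j\le m$, the memory holds pairs $j,\dots,m-1$ of the previous cycle, if there is one, followed by pairs $0,\dots,j-1$ of the current cycle. Let $B^{(j)}$ be the inverse of the L-BFGS matrix at this stage, and let $b=1/\gamma$.

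In the Floored case, $b=1$. In the One-Sided case, $b=\|z_{j-1}\|^2$. This equals $\Lambda^2+m$ at stage $1$, equals $1$ at stage $m$, and equals $1+\lambda^2$ in between.

Let $\tilde B$ be the result of updating $bI$ with only those pairs in memory that come from the previous cycle. Then $\tilde Bu_i=\beta_iu_i$ for $i\ge1$. Here $\beta_i=b$, except that the secant equation gives $\beta_1=1$ in the One-Sided cycles $c\ge1$. The previous cycle's pair $0$ has left the memory, so $\|\tilde B\|\le b+O(\lambda^2)$.

Let $P$ be the orthogonal projector onto $\{u_0,\dots,u_{m-1}\}^\perp$.

**Lemma 7 (Matrices of a Cycle).** At stage $j$,

$$B^{(j)}=E+\sum_{i=j}^{m-1}\beta_iu_iu_i^T+\frac{r_jr_j^T}{N}+\sum_{i=1}^{j-1}z_iz_i^T,\qquad N=1+\sum_{i=1}^{j-1}\frac1{\beta_i}\in[1,m].\tag{11}$$

Here $0\preceq E\preceq\tilde B$, and the pseudoinverse of $E$ is $E^\dagger=P\tilde B^{-1}P$. At stage $m$, we have $E=P$ and $N=m$.

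*Proof.* Put

$$E=\tilde B-\sum_{i=0}^{m-1}\frac{\tilde Bu_iu_i^T\tilde B}{u_i^T\tilde Bu_i}.$$

The $u_i$ are mutually $\tilde B$-orthogonal, so $E$ is the Schur complement of $\tilde B$ with respect to their span. This gives the stated properties of $E$, and $Eu_i=0$ for all $i$.

Updating $\tilde B$ by $(u_0,z_0)$ gives the form (11) with index $1$. A matrix of that form with index $i$ maps $u_i$ to $\beta_iu_i-r_i/N$. The update by $(u_i,z_i)$ therefore advances the index by one, because $r_{i+1}=r_i+u_i$ and

$$\beta uu^T+\frac{rr^T}{N}-\frac{(\beta u-r/N)(\beta u-r/N)^T}{\beta+1/N}=\frac{(r+u)(r+u)^T}{N+1/\beta}.$$

Finally, $\tilde B=I$ at stage $m$. ∎

**The stored steps.** Stored step $j$ changes the gradient from $g_j^-$ to $g_j^+=g_j^-+t_jz_j$. For $1\le j<m$, take $N$ and $\beta_j$ from stage $j$ and set

$$t_j=\frac{1+N\beta_j}{\Lambda},\qquad g_j^-=-\frac N\Lambda B^{(j)}u_j=\frac{r_{j+1}}\Lambda-t_ju_j,\qquad g_j^+=\frac{r_{j+1}}\Lambda+t_j(z_j-u_j).\tag{12}$$

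In the Floored case, $t_j=(j+1)/\Lambda$. In the One-Sided cycles $c\ge1$, we have $2/\Lambda\le t_j=O(\lambda^2/\Lambda)$.

For $j=0$, the gradients have the form

$$g_0^-=\phi e-t_0u_0,\qquad g_0^+=(\phi+t_0\Lambda)e-t_0\sum_{i=1}^{m-1}u_i.\tag{13}$$

In cycle $0$, we take $\phi=0$ and $t_0=1/\Lambda$. The first step is then a steepest descent step, as the empty memory requires.

To pass to the next cycle, let $\omega=(m-\Lambda)/\Lambda^2$ and $v=v_{\bar m}+\omega e$. Then $z_i^Tv=0$ for $i\ge1$, and $r_m^Tv=m/\Lambda$. By Lemma 7,

$$g_m^-:=B^{(m)}v=(1+\omega)e+u_0/\Lambda,\qquad v^Tg_m^-=\omega^2+m/\Lambda^2\asymp\Lambda^{-2}.\tag{14}$$

The vector $g_m^-$ is the first gradient of the next cycle. It has the form (13) if we define

$$u_0'=(-1)^{\bar m}\frac v{\|v\|},\qquad t_0'=-u_0'^Tg_m^-,\qquad\phi'e'=g_m^-+t_0'u_0',$$

with $\phi'>0$ and $\|e'\|=1$. It follows that

$$|t_0'|\asymp\Lambda^{-2}\lambda^{-\bar m},\qquad\phi'=1+O(1/\Lambda),\qquad e'=r_m/\Lambda+O(\Lambda^{-2}).\tag{15}$$

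In particular, $t_0=O(\Lambda^{-8/5})$ for $c\ge1$, and $e^Tg_0^+=1+O(\Lambda^{-3/5})$ in every cycle.

By (12)–(14), every stored step is a positive multiple of the L-BFGS direction and is orthogonal to $g_j^+$. It therefore satisfies (1).

**The skipped steps.** Skipped step $j$ moves along $-d$, where $B^{(j+1)}d=g_j^+$, and it ends with gradient $g_{j+1}^-$. Its length is chosen later.

There is one exception. In the One-Sided case, skipped step $m-1$ is replaced by two skipped steps, with intermediate gradient $e$.

**Lemma 8 (Skipped Steps).** Exclude cycle $0$ in the One-Sided case. If a skipped step along $-d$ changes the gradient from $g$ to $\hat g$, then

$$|\hat g^Td|=o(g^Td)\qquad\text{and}\qquad|e^Td|=O(\|d\|/\Lambda).$$

In particular, the step satisfies (1), whatever its length.

*Proof.* Consider skipped step $j\le\bar m$. Take $B$, $E$ and $N$ from stage $j+1$, and put $\rho=r_{j+1}^Td/N$. By (11), $Bv_j=r_{j+1}/N$, so $\rho=v_j^Tg_j^+$. Applying $P$ to $Bd=g_j^+$ gives $Ed=\chi e$, where $\chi=e^Tg_j^+-\Lambda\rho$. From (12) and (13),

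$$\begin{aligned}&\rho=0,\quad\chi=1+o(1)&&\text{if }j=0,\\ &\rho=(1-\chi)/\Lambda,\quad\chi=\Lambda t_j(-\lambda)^j&&\text{if }j\ge1.\end{aligned}\tag{16}$$

For $j\ge1$, we have $\|E\|=O(\lambda^2)=O(\Lambda)$, so $|\rho|=O(|\chi|/\Lambda)=O(\|d\|)$. The second claim now follows for all $j\le\bar m$ from

$$\Lambda|e^Td|\le N|\rho|+\sqrt m\,\|d\|.$$

For the first claim, note that $g^Td\ge d^TEd\ge\chi^2/\|E\|$. Also, by Cauchy–Schwarz, $(\hat g^Td)^2\le(\hat g^TB^{-1}\hat g)(g^Td)$. We use (12) and (14) in three cases.

- If $j\ge1$, then $g^Td$ is bounded away from zero, while $\hat g^TB^{-1}\hat g=O(\lambda^2/\Lambda^2)$.
- If $j=0$ in the Floored case, then $g^Td=\Omega(1/\Lambda)$, while $\hat g^TB^{-1}\hat g=O(\Lambda^{-2})$.
- If $j=0$ in the One-Sided case, then $g^Td=\Omega(\Lambda^{-2})$. Here we compute directly that $\hat g^Td=-u_1^Tg_0^+/\Lambda=t_0/\Lambda=o(\Lambda^{-2})$.

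It remains to check the two exceptional steps. The first has $g=r_m/\Lambda$ and $d=mv_{\bar m}/\Lambda$, which is orthogonal to $\hat g=e$. The second has $g=e$ and $d=e-\Lambda v_{\bar m}$, so $g^Td=1$ and $\hat g^Td=\omega$. Both claims hold for both steps. ∎

### 5.2 Nonconvex Objectives

We use Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). Suppose values and gradients on a compact set satisfy

$$\|g_l-g_i\|\le C\|x_l-x_i\|^\nu,\qquad|f_l-f_i-g_i^T(x_l-x_i)|\le C\|x_l-x_i\|^{1+\nu}\tag{17}$$

for all ordered pairs of points. Then they extend to a bounded function in $C^{1,\nu}(\mathbb R^n)$.

*Proof of Theorem 6(a) and (b).* It suffices to treat the largest $\nu$ in each case. Put $\xi=1-\nu$ and $\Lambda'=256^{m+1}\Lambda$.

- In (a), we have $m\xi^2=(1-\xi)^2$, and we take $\lambda=\Lambda^\xi$.
- In (b), we have $(m+2)\xi^2=1$, and we take $\lambda=\Lambda^{\xi/(1+2\xi)}\le\Lambda^{1/4}$. Thus $\lambda=(\Lambda/\lambda^2)^\xi$.

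In both cases, the equation for $\xi$ says exactly that

$$(\Lambda^2\lambda^{\bar m})^\xi=\Lambda.\tag{18}$$

Consider first the cycles $c\ge1$. By (12), (15) and (18), $\|z_j\|=O(|t_j|^{-\xi})$ for every $j$. Thus every stored pair satisfies

$$\|y\|=O(\|s\|^{1-\xi}).\tag{19}$$

Put $\delta=\Lambda^{-1/4}$. The stored steps of a given cycle and of all later cycles have total length $O(\delta)$. By (12), (13) and (15), all gradients in these cycles equal $e+O(\delta)$. With Lemma 8, all their steps satisfy $|g_k^Ts_k|=O(\delta\|s_k\|)$.

Give the $p$-th skipped step after cycle $0$ the length $4^{-p}$. A cycle has at most $m+1$ skipped steps, so each of their lengths $\ell$ satisfies $\delta\le\Lambda_0^{-1/4}\ell$. Hence

$$\frac{y^Ts}{\|s\|^2}=O(\delta/\ell)=O(\Lambda_0^{-1/4})<\epsilon,$$

and these pairs are indeed skipped. The iterates converge, and the gradients converge to a unit vector.

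We now check (17). For two points joined by a single stored step, it follows from (10) and (19), since both Taylor remainders are $O(t_j^2)$.

For any other two points, let $\ell$ be the length of the first skipped step between them. The remaining skipped steps between them have total length at most $\ell/3$, and so do the stored steps. The points are therefore at least $\ell/3$ apart, and the path between them has length at most $2\ell$. Along this path, the gradients differ by $O(\ell)$ and $|g_k^Ts_k|=O(\ell\|s_k\|)$. By (10), both Taylor remainders are $O(\ell^2)$. This proves (17), and the inequalities pass to the limit point.

It remains to treat cycle $0$. Replace each of its skipped steps by two steps, with a nonzero intermediate gradient that is $H$-orthogonal to the gradients at both ends. Here $H$ is the current L-BFGS matrix, and such a vector exists because $n\ge3$. Both new steps satisfy (1).

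Choose the lengths of these steps in reverse order. Make each one long enough to fail (L), and longer than all later steps and all stored steps together. We have then added finitely many isolated points, so (17) persists with a larger $C$.

Finally, take the Whitney extension and add the squared distance to a ball containing the orbit. The resulting function has bounded level sets and the prescribed values and gradients. ∎

### 5.3 Strongly Convex Objectives

Convex interpolation requires finer information about the skipped steps.

**Lemma 9 (Directions of Skipped Steps).** In the Floored case, the unit direction $\hat s$ of skipped step $j$ satisfies

$$\hat s=u_j+O(1/\lambda),\qquad u_i^T\hat s=o(1/\lambda)\quad(i>j),\qquad r_m^T\hat s=o(1),\tag{20}$$

$$(g_j^-)^T\hat s=(g_j^+)^T\hat s=-\frac{j+1+o(1)}{\Lambda}.\tag{21}$$

*Proof.* We keep the notation of the proof of Lemma 8. We first show that

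$$\|E^\dagger\|=O(1),\qquad e^TE^\dagger e\ge1-o(1).\tag{22}$$

This is clear if $\tilde B=I$. Otherwise, mark the previous cycle by tildes. By (3),

$$\tilde B=W^TW,\qquad W=I+\tilde\lambda\sum_{i=j+1}^{m-1}\tilde u_i\tilde u_{i-1}^T.$$

The matrix $W^{-1}$ fixes every vector orthogonal to $\tilde u_j,\dots,\tilde u_{m-1}$. For $i\ge j$,

$$W^{-1}\tilde u_i=\sum_{l=i}^{m-1}(-\tilde\lambda)^{l-i}\tilde u_l=(-\tilde\lambda)^{-i}\tilde v+O(1).$$

Since $\tilde v$ is parallel to $u_0$, we obtain $\|PW^{-1}\|=O(1)$. This bounds $E^\dagger=(PW^{-1})(PW^{-1})^T$. Also $\tilde B\tilde e=\tilde e$, so $e^T\tilde B^{-1}e\ge(e^T\tilde e)^2=1-o(1)$. Thus (22) holds.

Write $d_i=u_i^Td$. From $Ed=\chi e$ we get $Pd=\chi E^\dagger e=O(|\chi|)$. The $u_i$-components of $Bd=g_j^+$ give the following.

- For $i>j$, we have $d_i=\rho+u_i^Tg_j^+=O(|\chi|/\Lambda)$.
- For $i=j$, we have $z_j^Td=0$.
- For $1\le i<j$, we have $z_i^Td+\lambda z_{i+1}^Td=u_i^Tg_j^+$. Solving downwards gives $|z_i^Td|=t_j\lambda^{j-i}\le|\chi|/\Lambda$.

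Since $r_{j+1}^Td=N\rho$, it follows that $r_m^Td=O(|\chi|/\Lambda)$. Hence

$$d_0=-\Lambda\chi\,(e^TE^\dagger e+o(1)).$$

The recursion $d_i=-\lambda d_{i-1}+z_i^Td$ now gives $d_i=(1+o(1))(-\lambda)^id_0$ for $i\le j$. By (16), $\chi$ has sign $(-1)^j$. So $d_j$ is negative and of size $\Lambda\lambda^j|\chi|$, which proves (20).

The first equality in (21) holds because $z_j^Td=0$. For $j\ge1$, the second follows from (12) and (20). For $j=0$, it follows from (13) and (20), since $\Lambda e^T\hat s=r_m^T\hat s-u_0^T\hat s=-1+o(1)$. ∎

We use the convex extension theorem of Azagra, Le Gruyer and Mudarra (2018, Theorem 4.11, with modulus $t^\nu$). Suppose that for some $\mu>0$ the data satisfy

$$D(l,i):=f_l-f_i-g_i^T(x_l-x_i)\ge\mu\|g_l-g_i\|^{1+1/\nu}\tag{23}$$

for all ordered pairs of points. Then they extend to a convex function in $C^{1,\nu}(\mathbb R^n)$.

*Proof of Theorem 6(c).* **Parameters.** Let $\xi_0=1/(1+\sqrt m)$ and $\xi=(1-\nu)/(1+\nu)>\xi_0$. Note that $(1-\xi)(1+1/\nu)=2$. Take

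$$\lambda=\Lambda^{\xi_0},\qquad\Lambda'=\Lambda^{1+\eta},\qquad\eta=\min\{\xi_0/2,\ \xi/\xi_0-1\}.$$

Identity (18) holds with exponent $\xi_0$, so $|t_0'|\asymp\Lambda^{-1/\xi_0}$. Therefore (19) holds with the present $\xi$ in the cycles $c\ge1$.

Because $2\eta\le\xi_0$, (15) shows that $\phi-1$ and $t_0\Lambda$ are $O(\lambda/\Lambda)$ in these cycles. Thus all gradients of a given cycle and of later cycles equal $e+O(\lambda/\Lambda)$, apart from the very first gradient of the run.

Choose $J$ with $(1+\eta)^J\ge3$, and let $n=(J+1)(m+1)$. In each cycle, choose $u_1,\dots,u_{m-1}$ orthogonal to the preceding $J$ frames. Relative to a given cycle, call the next $J$ cycles *near* and all later ones *far*. Far cycles have parameter at least $\Lambda^3$.

Give skipped step $j$ the length $K^{m-j}/\Lambda$, where $K>2m/\epsilon$ is a large constant fixed before $\Lambda_0$. By (21) and Lemma 8, this step has

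$$y^Ts/\|s\|^2=(j+1+o(1))K^{j-m}<\epsilon,$$

so its pair is indeed skipped. The iterates converge, and the gradients converge to a unit vector.

**Products of gradients and steps.** Each gradient in a cycle is the sum of a bounded multiple of $e$, a term $O(1/\Lambda)$, and possibly a *spike*. Spikes occur only in $g_j^+$ for $j\ge1$, where the spike is $(j+1)(\lambda/\Lambda)u_{j-1}$.

There are no spikes if $m=1$. If $m\ge2$, then $u_0'=u_{m-1}+O(1/\lambda)$. By the choice of frames, we therefore have:

$(\ast)$ Each vector $u_i$ of a near cycle projects onto the span of the current frame as either $O(1/\lambda)$ or $u_{m-1}+O(1/\lambda)$.

We need two estimates. Below, $C_m$ denotes constants that depend only on $m$.

*Estimate A.* Let $\hat s$ be the unit direction of a step with index $j$, other than stored step $0$. Every gradient $g$ after that step satisfies $g^T\hat s\ge-o(1/\Lambda)$.

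To see this, note that (20) holds for $\hat s$, trivially so for a stored step. Within the same cycle, the estimate follows from (12) and (20), since a spike along $u_j$ has the favorable sign.

In later cycles, (15) shows that the part of $g$ without the spike is a bounded multiple of $r_m/\Lambda$, plus $o(1/\Lambda)$. Its product with $\hat s$ is $o(1/\Lambda)$. A near spike has size $o(\lambda/\Lambda)$, and by $(\ast)$ its direction has product at least $-O(1/\lambda)$ with $\hat s$. A far spike has size $O(\Lambda^{-3/2})$. This proves Estimate A.

*Estimate B.* Let $g$ be a gradient of a cycle. Every subsequent step in the same cycle or in a near cycle satisfies $|g^T\hat s|\le C_m/\Lambda$.

Indeed, $e^T\hat s=O(1/\Lambda)$ by Lemma 8 and (15). If $g=g_j^+$ has a spike, then $u_{j-1}^T\hat s=O(1/\lambda)$ by (20) and $(\ast)$, because $j-1<m-1$. This proves Estimate B.

The near steps have total length $o(1/\Lambda)$, and the far steps have total length $O(\Lambda^{-3})$. So the sum of $|g^Ts|$ over all steps of later cycles is $o(\Lambda^{-2})$.

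**The interpolation inequalities.** For iterates $i<l$, (10) gives

$$D(l,i)=\sum_{k=i}^{l-1}(\vartheta g_k-g_i)^Ts_k,\qquad D(i,l)=\sum_{k=i}^{l-1}(g_l-\vartheta g_k)^Ts_k.\tag{24}$$

We claim that, for some $\mu>0$ independent of $i$ and $l$,

$$\min\{D(l,i),D(i,l)\}\ge\mu\big(\|x_l-x_i\|^2+\|g_l-g_i\|^{1+1/\nu}\big).\tag{25}$$

For a single stored step, the two sums equal $(1-\vartheta)t_j^2$ and $\vartheta t_j^2$. Then (25) follows from (19), after decreasing $\mu$ to cover cycle $0$.

Otherwise, $g_i=g_j^\pm$ in some cycle, and both sums include skipped step $j$ of that cycle. Put $\Delta=K^{m-j}\Lambda^{-2}$. By (21), this step has $-g_k^Ts_k=(j+1+o(1))\Delta$.

In the first sum, stored step $j$ contributes a positive amount if it is present. Skipped step $j$ contributes $(1-\vartheta)(j+1+o(1))\Delta$, by (21). The remaining steps of the cycle have total length at most $C_mK^{m-j-1}/\Lambda$. Estimate B and the bound for later cycles give

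$$D(l,i)\ge\big(1-\vartheta-C_m/K-o(1)\big)\Delta.$$

In the second sum, every term $-\vartheta g_k^Ts_k$ is positive, and skipped step $j$ supplies $\vartheta(j+1+o(1))\Delta$. The terms $g_l^Ts_k$ fall into three groups.

- The steps covered by Estimate A contribute at least $-o(\Lambda^{-2})$ in total.
- Stored step $0$ of a cycle $c\ge1$ contributes $O(|t_0|\lambda/\Lambda)=o(\Lambda^{-2})$, in terms of its own cycle's parameters. These errors also sum to $o(\Lambda^{-2})$.
- Stored step $0$ of cycle $0$ equals $u_0/\Lambda$. The decomposition of the gradients and $(\ast)$ give $g_l^Tu_0\ge-C_m/\Lambda$, so this step contributes at least $-C_m\Lambda^{-2}$.

Hence

$$D(i,l)\ge\big(\vartheta-C_m/K-o(1)\big)\Delta.$$

Choose $K$ large, and then $\Lambda_0$ large. Both sums in (24) are then at least $\Lambda^{-2}$. On the other hand,

$$\|x_l-x_i\|=O(1/\Lambda),\qquad\|g_l-g_i\|=O(\lambda/\Lambda)=O(\Lambda^{\xi-1})\quad(i\ge1).$$

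This proves (25) for $i\ge1$. For $i=0$, the left side of (25) is at least $\Lambda_0^{-2}$ and the bracket on the right is bounded, so it suffices to decrease $\mu$.

**Extension.** Subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data. This lowers each $D$ by $\frac\mu2\|x_l-x_i\|^2$, and it changes each gradient difference by $\mu(x_l-x_i)$. The orbit is bounded and $1+1/\nu\ge2$, so (25) implies (23) for the new data, with a smaller constant.

Take the convex extension and add $\frac\mu2\|x\|^2$ back. The result is a strongly convex $C^{1,\nu}$ function with the prescribed values and gradients. ∎

## 6. Discussion

Theorems 5 and 6 give the following critical Hölder exponents.

| Variant | General objectives | Convex or strongly convex objectives |
|---|---|---|
| Two-Sided | $0$ | $0$ |
| Floored | $\dfrac{\sqrt m}{1+\sqrt m}$ | $\dfrac{\sqrt m}{2+\sqrt m}$ |
| One-Sided, $m\ge2$ | between $1-\dfrac1{\sqrt{m+2}}$ and $\dfrac{\sqrt m}{1+\sqrt m}$ | at most $\dfrac{\sqrt m}{2+\sqrt m}$ |

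For $m=10$, the Floored exponents are about $0.760$ and $0.613$. The general One-Sided exponent lies between $0.711$ and $0.760$.

Discarding a pair is thus a strictly stronger safeguard than flooring its OS factor. It also becomes more important as the memory grows. For every $\nu<1$, a sufficiently deep memory allows Floored L-BFGS to fail on a strongly convex $C^{1,\nu}$ function.

The construction shows where the square root comes from. One pair with a very large ratio $\|y\|^2/y^Ts$ can spoil the next $m$ stored steps. On each spoiled step, Hölder continuity permits a moderately bad pair, whose logarithmic size is smaller by a factor $\xi$. The effects of these pairs multiply. Their product is then spent on a single step to create the next very bad pair, at the cost of a second factor $\xi$. This accounts for the term $m\xi^2$ in (9).

Several questions remain open. We have not determined the exact One-Sided exponents, or the behavior at the convex endpoint $\nu=\sqrt m/(2+\sqrt m)$. Our counterexamples choose among all strong Wolfe steps, so a particular line-search routine might avoid them. They also skip infinitely many pairs, and the critical exponent for runs that store every pair may be different.
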